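# Redundant Arcs and Spurious Valleys in Switching Time Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Switching time optimization reduces a control problem to a finite-dimensional problem for a guessed sequence of bang and singular arcs. We ask whether a guess with sufficiently many redundant arcs is always safe. We treat analytic systems with three states and one bounded control for which the control vector field and two of its Lie brackets are linearly independent. The endpoint data are continuous, the cost is assumed to have no local minimum on the endpoint constraint set for a fixed initial state, and trajectories lie in a compact set. If a singular arc is offered between any two opposite bang arcs, then every local minimizer of the finite-dimensional problem has a number of arcs that is bounded independently of the length of the guess. If the guess contains sufficiently many blocks with all three types of arcs, then its valleys, that is, the components of level sets consisting of local minimizers, correspond bijectively to those of the control problem. The bounds do not depend on the cost or the endpoint constraints. No normality or second-order condition is needed. With four or more states, the correspondence generically fails for every finite family of Lipschitz feedbacks.

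**Keywords** Bang-bang control · Singular control · Switching time optimization · Spurious local minima

## 1 Introduction

Optimization with respect to switching times is a standard tool for problems in which the control appears linearly. For regular bang-bang extremals, second-order conditions in the resulting *induced optimization problem* imply strong local optimality, see Agrachev/Stefani/Zezza [1] and Osmolovskii/Maurer [2]. Vossen [3] extended the induced problem to singular arcs in feedback form, and Aghaee/Hager [4] developed a related algorithm. Sufficient conditions for bang-singular extremals are due to Aronna et al. [5] and Poggiolini/Stefani [6]. These works start from a known sequence of arcs.

For an unknown sequence, Vossen [3, Sect. 3] suggests adding bang and singular arcs to a guess, in the expectation that the optimization will remove those that are not needed. Other methods modify the sequence during the computation, cf. Szymkat/Korytowski [7] and Egerstedt/Wardi/Axelsson [8]. To our knowledge, the suggestion in [3] has not been analyzed. This leads to the following question: *does one fixed, sufficiently redundant sequence of arcs produce the same local minima as the control problem?*

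Taken literally, the answer is no, because arcs of length zero can sit at the wrong times (Example 5.1). Such arcs can be moved at no cost, so the relevant obstacles are *valleys*, that is, components of level sets consisting entirely of local minimizers. A similar notion is used for neural networks by Venturi/Bandeira/Bruna [9]. We show that redundancy removes all spurious valleys in any given compact region. This holds for analytic single-input systems in $\mathbb R^3$ under one determinant condition and a mild condition on the cost (Theorem 4.1). The van der Pol and Goddard problems of [3] both belong to this class.

The closest earlier results bound the number of arcs of *optimal* trajectories or of trajectories on the boundary of the reachable set. See Sussmann [10, 11], Bressan [12], Krener/Schättler [13], Agrachev/Sigalotti [14], Sigalotti [15] and the overview in Boarotto/Sigalotti [16]. They imply that some finite sequence of arcs contains an optimal solution. They give no information on the other local minimizers of an induced problem. These need not satisfy the minimum principle, and they could use up every arc that is offered. Our main step is a bound for all of them, including those along which the singular feedback touches a control bound to arbitrarily high order.

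Several tools are borrowed. The use of Noetherian rings of analytic germs and the passage from boundary points to all reachable points are familiar from bang-bang theorems, cf. [10]. Lemma 4.1 is a form of Goh's transformation [17]. Second-order variations of switching times are used as in Agrachev/Gamkrelidze [18].

Sect. 2 states the control problem, and Sect. 3 introduces the induced problem with redundant arcs. Sect. 4 analyzes its local minimizers and ends with the main result. Sect. 5 contains the two applications and several counterexamples.

## 2 Statement of the Problem

Let $f_1,f_2$ be real analytic on an open set $\mathcal O\subset\mathbb R\times\mathbb R^n$, and let $g,\phi$ be continuous. We consider

$$
\begin{aligned}
\min\quad & g(x(0),x(t_f),t_f),\\
\text{s.t.}\quad & \dot x=f(t,x,u)=f_1(t,x)+f_2(t,x)u,\qquad -1\le u\le 1,\\
&\phi(x(0),x(t_f),t_f)=0 .
\end{aligned}\tag{1}
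$$

The final time $t_f\ge0$ is free unless $\phi$ fixes it. A *trajectory* $\mathcal T=(x,u)$ is a solution of the second line of (1) with measurable $u$. It is *admissible* if also $\phi=0$. It *lies in* a set $\mathcal K\subset\mathcal O$ if the graph of $x$ does. We will have $f_2\ne0$, so that $x$ determines $u$.

Let $\mathcal X$ be the set of admissible trajectories, with the metric

$$
|t_f-t_f'|+\sup_{t\ge 0}\,|x(\min(t,t_f))-x'(\min(t,t_f'))| ,
$$

and let $\mathcal J:\mathcal X\to\mathbb R$ be the cost. The local minimizers of $\mathcal J$ are the *strong local minimizers* of (1). We use two standard facts, see [19]. The trajectories lying in a compact set form a compact set. Every trajectory is a uniform limit of trajectories with the same initial point and piecewise constant controls with values $\pm1$.

**Definition 2.1** A *valley* of a continuous function on a metric space is a connected component of a level set all of whose points are local minimizers.

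Put $F=\partial_t+f_1$ and, with the convention $[X,Z]=Z'X-X'Z$,

$$
b_1=[F,f_2],\qquad b_2=[f_2,b_1].
$$

For a row vector $\lambda$ we write

$$
H=\lambda f,\qquad \sigma=\lambda f_2,\qquad \psi=\lambda b_1,\qquad B=\lambda b_2 .
$$

Along solutions of the adjoint equation $\dot\lambda=-H_x$, the switching function $\sigma$ satisfies $\dot\sigma=\psi$ and $\dot\psi=\lambda[F,b_1]+Bu$.

## 3 Induced Optimization Problem with Redundant Arcs

### 3.1 Basic Assumptions

**Assumption 3.1** We have $n=3$ and $\det(f_2,b_1,b_2)\ne0$ on $\mathcal O$.

**Assumption 3.2** For no $x_0$ does $g(x_0,\cdot,\cdot)$ have a local minimum on the set $\{\phi(x_0,\cdot,\cdot)=0\}$.

Assumption 3.2 says that the cost could always be lowered if the dynamics were ignored. It holds, for instance, if the cost is a final state coordinate that does not occur in $\phi$.

By Assumption 3.1 there are analytic functions $a_0,a_1,w$ with $[F,b_1]=a_0f_2+a_1b_1-wb_2$. Hence

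$$
\dot\sigma=\psi,\qquad \dot\psi=a_0\sigma+a_1\psi+B(u-w). \tag{2}
$$

Thus $w(t,x)$ is the singular feedback obtained in [3] by eliminating the adjoint variable.

**Definition 3.1** An *arc* of a trajectory is an interval on which $u=1$, or $u=-1$ (*bang* arcs), or $u=w(t,x)$ (*singular* arcs). A trajectory *has at most $k$ arcs* if its time interval is a union of at most $k$ arcs.

The trajectories that lie in a compact set and have at most $k$ arcs form a compact set, since the types and endpoints of the arcs converge along subsequences.

### 3.2 Transformation to a Finite-Dimensional Problem

Near a reference solution, the control bounds can be dropped on singular arcs [3, Remark 3.2]. This is not possible for a global question. We therefore use the three feedbacks

$$
u^+=1,\qquad u^-=-1,\qquad u^s=\operatorname{sat}w:=\max(-1,\min(1,w)).
$$

A guess is a *word* $\omega=\omega_1\dots\omega_L$ in the letters $+,-,s$. A *parameter* is a vector

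$$
z=(x_0,t_1,\dots,t_L),\qquad 0=t_0\le t_1\le\dots\le t_L=t_f ,
$$

for which the solution of

$$
x(t_0)=x_0,\qquad \dot x=f(t,x,u^{\omega_i}(t,x))\quad\text{on } [t_{i-1},t_i]
$$

exists. We denote this trajectory by $\pi(z)$. If $t_{i-1}=t_i$, we say that the $i$th letter *sits at* $t_i$. The induced problem is

$$
\min\ G(z):=\mathcal J(\pi(z))\qquad\text{on}\qquad Z_\omega:=\{z:\pi(z)\in\mathcal X\}. \tag{3}
$$

We put $\mathcal X_\omega=\pi(Z_\omega)$ and call $\pi^{-1}(\mathcal T)$ the *fiber* of $\mathcal T$. A valley of (3) is *spurious* if it contains a point $z$ for which $\pi(z)$ is not a strong local minimizer.

**Definition 3.2** A word is *separated* if no letter $+$ is adjacent to a letter $-$. It is *$N$-complete* if it is a concatenation of $N$ blocks, each containing all three letters.

The word $(+\,s\,-\,s)^N$ has both properties. An $N$-complete word generates every trajectory with at most $N$ arcs.

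### 3.3 Parameters with the Same Trajectory

**Lemma 3.1** *The map $\pi:Z_\omega\to\mathcal X$ is continuous and proper, and its fibers are path connected. A trajectory $\mathcal T\in\mathcal X_\omega$ is a local minimizer of $\mathcal J$ on $\mathcal X_\omega$ if and only if every point of its fiber is a local minimizer of (3).*

*Proof* The feedbacks are locally Lipschitz, so $\pi$ is continuous. If $\pi(z_k)\to\mathcal T$, then a subsequence of $z_k$ converges to some $z$. Passing to the limit in the integral equation gives $\pi(z)=\mathcal T$. This proves properness and the last assertion.

Encode the switching times by the nondecreasing function $\iota$ with $\iota(t)=i$ on $[t_{i-1},t_i)$. A nondecreasing $\iota$ belongs to the fiber of $(x,u)$ exactly when

$$
u(t)=u^{\omega_{\iota(t)}}(t,x(t))\quad\text{a.e.}
$$

Let $\iota,\iota'$ belong to the fiber. Define $\iota_r=\min(\iota,\iota')$ on $[0,r)$ and $\iota_r=\iota$ on $[r,t_f)$. This function is nondecreasing and belongs to the fiber. Its switching times $\operatorname{meas}\{\iota_r\le i\}$ are continuous in $r$. So $\iota$ is joined to $\min(\iota,\iota')$, and by symmetry so is $\iota'$. □

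**Definition 3.3** A parameter $z$ is *open* if, for every neighborhood $\mathcal U$ of $z$, the final points $(t_f',x(t_f'))$ of the parameters in $\mathcal U$ with the same $x_0$ fill a neighborhood of $(t_f,x(t_f))$.

By Assumption 3.2, *a local minimizer of (3) is never open*.

**Remark 3.1** Let $a'\le t_f$. Suppose that arbitrarily small changes of the switching times lying in $(t_0,a')$ make $x(a')$ fill a neighborhood. Then $z$ is open. Indeed, the flows of the feedbacks are local homeomorphisms, and $t_f$ can be varied by shortening or prolonging the last interval of positive length.

## 4 Local Minimizers of the Induced Problem

Fix compact sets $\mathcal K\subset\operatorname{int}\mathcal K_1$ and $\mathcal K_1\subset\mathcal O$. In Sects. 4.1–4.5 we use only Assumption 3.1, and the endpoint constraints play no role. The initial time $t_0$ is arbitrary there, and the trajectories under study lie in $\mathcal K_1$.

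A *window* is a time interval of length at most $\delta$. The number $\delta\le\frac12$ will be decreased finitely many times. It and all constants $C$, including those in $O(\delta)$, depend only on $f_1,f_2,\mathcal K_1$. The constants do not depend on $\delta$.

Cover $\mathcal K_1$ by finitely many time-dependent coordinate charts in which $f_2=e_1$. For small $\delta$, all trajectories starting at a given point of $\mathcal K_1$ remain in one chart during a window. Adjoint variables are normalized by $|\lambda|=1$ at the start of the window, so that $|\lambda|\ge\frac12$ on it. By Assumption 3.1 there is $\gamma>0$ with

$$
|\sigma|+|\psi|+|B|\ge4\gamma|\lambda|. \tag{4}
$$

For small $\delta$, along a trajectory on a window we have either $w\le\frac12$ throughout or $w\ge-\frac12$ throughout. Replacing $(u,f_2)$ by $(-u,-f_2)$ changes the sign of $w$. We may therefore always assume $w\le\frac12$ on a given window.

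### 4.1 Short Trajectories

**Lemma 4.1** *Let $(x,u)$ and $(\tilde x,\tilde u)$ be trajectories on a window $[a,a']$ with $x(a)=\tilde x(a)$. Let $\dot\lambda=-H_x$ along $(x,u)$. Put $\Delta x=\tilde x-x$ and $Y(t)=\int_a^t(\tilde u-u)$. In a chart with $f_2=e_1$,*

$$
|\Delta x(t)-Y(t)e_1|\le C\int_a^t|Y|, \tag{5}
$$

$$
\lambda(a')\Delta x(a')=\int_a^{a'}\sigma(\tilde u-u)\,dt+\Bigl(-\tfrac12B(a)+O(\delta)\Bigr)\int_a^{a'}Y^2dt. \tag{6}
$$

*Proof* Estimate (5) follows from Gronwall's lemma. Moreover,

$$
\frac{d}{dt}(\lambda\Delta x)=\sigma(\tilde u-u)+\lambda\bigl(f_1(t,\tilde x)-f_1(t,x)-f_{1x}(t,x)\Delta x\bigr).
$$

The last term equals $\frac12\Delta x^T(H_{xx}(a)+O(\delta))\Delta x$. In the chart, $b_2=-\partial_{x_1}^2f_1$, so $H_{x_1x_1}=-B$. Finally, (5) gives $\|\Delta x-Ye_1\|_{L^2}\le C\delta\|Y\|_{L^2}$. □

**Corollary 4.1** *A trajectory on a window that consists of one arc is the only trajectory with its initial and final points.*

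*Proof* Let $\Delta x(a')=0$. On a bang arc, $|Y|$ is nondecreasing, and (5) gives $|Y(a')|\le C\delta|Y(a')|$. On a singular arc, choose $\lambda$ with $\sigma(a)=\psi(a)=0$. Then $\sigma\equiv0$ by (2) and $|B(a)|\ge\gamma$ by (4), so (6) gives $\int Y^2=0$. In both cases $Y\equiv0$. □

### 4.2 An Adjoint Variable

The control of $\pi(z)$ is piecewise continuous. Since $u^s$ is not differentiable, we obtain a first-order condition by smoothing.

**Lemma 4.2** *Suppose that $z$ is not open. Then there are a measurable $\theta:[t_0,t_f]\to[0,1]$, vanishing on the intervals of the letters $\pm$, and a nonzero solution of*

$$
\dot\lambda=-H_x-\theta\sigma w_x \tag{7}
$$

*such that $\sigma=0$ at every discontinuity of the control.*

*Proof* Let $\tau^0$ be the vector of distinct switching times in $(t_0,t_f)$. If there are none, the claim is trivial. Move coinciding times together, and let $E(\tau)$ be the resulting state at $t_f$. By Remark 3.1 there are a closed ball $\mathcal B$ centered at $\tau^0$ and points $y_k\notin E(\mathcal B)$ with $\epsilon_k^2:=|y_k-E(\tau^0)|\to0$.

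Replace $\operatorname{sat}$ by smooth functions $\operatorname{sat}_k$ that converge to it uniformly and satisfy $0\le\operatorname{sat}_k'\le1$. Choose them so close to $\operatorname{sat}$ that the corresponding smooth maps $E_k$ satisfy

$$
y_k\notin E_k(\mathcal B),\qquad |E_k(\tau^0)-y_k|\le2\epsilon_k^2 .
$$

Let $\tau^k$ minimize $|E_k(\tau)-y_k|+\epsilon_k|\tau-\tau^0|$ on $\mathcal B$. Then $|\tau^k-\tau^0|\le2\epsilon_k$. For large $k$, the unit row vector $p_k$ in the direction of $E_k(\tau^k)-y_k$ therefore satisfies $|p_kE_k'(\tau^k)|\le\epsilon_k$.

Along the smoothed trajectory, solve (7) with final value $p_k$. Here we take $\theta=\theta_k$, where $\theta_k=\operatorname{sat}_k'(w)$ on the intervals of the letters $s$ and $\theta_k=0$ elsewhere. By the formula for first-order variational derivatives [3, (36)], the $i$th component of $p_kE_k'(\tau^k)$ is $-\sigma_k(\tau_i^k)$ times the jump of the control at $\tau^k_i$. Along a subsequence, $p_k$ converges, $\theta_k$ converges weakly\*, and the states and adjoint variables converge uniformly. The limit has the stated properties. □

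For solutions of (7), system (2) becomes

$$
\dot\sigma=c_0\sigma+\psi,\qquad \dot\psi=c_1\sigma+c_2\psi+B(u-w),\qquad |c_j|\le C. \tag{8}
$$

Suppose that $\sigma$ has two zeros in a window. By Rolle's theorem applied to $\sigma e^{-\int c_0}$, the function $\psi$ has a zero there. Hence $\sigma,\psi=O(\delta)$, and (4) gives $|B|\ge\gamma$. After changing the sign of $\lambda$ if necessary, $B\le-\gamma$.

Let $(p,q)$ solve (8) without the term $B(u-w)$, with initial value $(1,0)$. Then $\frac12\le p\le2$ on the window. The functions

$$
S=\sigma/p,\qquad W=e^{-\int(c_0+c_2)}(p\psi-q\sigma)
$$

satisfy

$$
\dot S=\alpha W,\qquad \dot W=\beta\,(w-u),\qquad C^{-1}\le\alpha,\beta\le C. \tag{9}
$$

### 4.3 Saturation of the Feedback

Put $\chi=w+1$, $\chi^+=\max(\chi,0)$ and $v=u+1\ge0$. Given $C_0\ge1$, call an interval $J$ an *excursion* if

$$
\chi\le0\ \text{ at both ends of } J,\qquad \max_J\chi>0,\qquad \int_Jv\le C_0\int_J\chi^+ .
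$$

**Lemma 4.3** *There is an integer $k_0$ such that, for every $C_0$ and all sufficiently small $\delta$ (depending on $C_0$), no window contains $k_0$ consecutive adjacent excursions.*

*Proof* Let $X=F-f_2$ and $\chi_j=X^j\chi$. The ring of analytic germs at a point is Noetherian. So, near each point, some $\chi_k$ is an analytic linear combination of $\chi_0,\dots,\chi_{k-1}$. Applying $X$ shows the same for all larger $k$. By compactness there are $k\ge1$ and $C_1>0$ such that, along all trajectories in $\mathcal K_1$,

$$
|\chi_k|\le C_1\sum_{j<k}|\chi_j|,\qquad |\dot\chi_j-\chi_{j+1}|\le C_1v\quad(0\le j\le k). \tag{10}
$$

Say that a function $y$ *oscillates* on an interval $J$ if

$$
\max_Jy>2C_1\int_Jv\qquad\text{and}\qquad\min_Jy<-2C_1\int_Jv .
$$

First, $\chi_1$ oscillates on every excursion $J$. Let $M=\max_J\chi$, so that $\int_Jv\le C_0\delta M$. Between the left end of $J$ and a maximum point of $\chi$, the integral of $\chi_1$ is at least $M-C_1C_0\delta M\ge M/2$. Hence, for small $\delta$,

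$$
\max_J\chi_1\ge \frac{M}{2\delta}>2C_1\int_Jv .
$$

The right end of $J$ gives the estimate for the minimum.

Next, let $j<k$, and let $\chi_j$ oscillate on adjacent intervals $J$ and $J'$, with $J$ on the left. Put $V=\int_{J\cup J'}v$. From a minimum point in $J$ to a maximum point in $J'$, the function $\chi_j$ increases by more than $2C_1V$. By (10), the integral of $\chi_{j+1}$ between these points exceeds $C_1V$. Therefore

$$
\max_{J\cup J'}\chi_{j+1}>C_1V/\delta\ge2C_1V .
$$

The minimum is treated in the same way. Thus $\chi_{j+1}$ oscillates on $J\cup J'$.

Let $k_0=2^k$, and let $J$ be a union of $k_0$ consecutive adjacent excursions in a window. By the preceding two steps, each of $\chi_0,\dots,\chi_{k-1}$ has a zero in $J$. Put $M_j=\max_J|\chi_j|$. Then (10) gives

$$
M_j\le\delta M_{j+1}+C_1C_0\delta M_0\quad(j<k),\qquad M_k\le C_1\sum_{j<k}M_j .
$$

For small $\delta$, summation over $j<k$ yields $M_0=0$. This contradicts $\max_J\chi>0$. □

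### 4.4 Arcs and Runs

**Definition 4.1** A *run* of a trajectory is a window with the following properties:

(i) $|w|<1$ on it;

(ii) it consists of at least eight bang arcs of alternating sign;

(iii) on it, $\dot\lambda=-H_x$ has a nonzero solution for which $\sigma$ vanishes at the endpoints of all these arcs.

The switching points in the interior of a run are its *corners*.

**Proposition 4.1** *There is an integer $\nu$ with the following property. If $z$ is a parameter of any word and is not open, then $[t_0,t_f]$ can be divided into at most $\nu$ intervals, each of which is an arc or a run of $\pi(z)$.*

*Proof* A bounded number of windows covers $[t_0,t_f]$. So it suffices to treat one window $I$, on which $w\le\frac12$. Take $\lambda$ from Lemma 4.2.

Call the maximal intervals in $I$ on which $u=1$ *pulses*. Outside the pulses, $u\in\{-1,\operatorname{sat}w\}$. Hence $v\le\chi^+$ there, and $u=-1$ wherever $\chi\le0$. By Lemma 4.3, on any interval free of pulses, the set $\{\chi>0\}$ has at most $k_0+1$ components. On these components, $|w|<1$.

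If $\sigma$ has at most one zero in $I$, then $u$ has at most one discontinuity in $I$. Both ends of a pulse are discontinuities unless they are ends of $I$. Where $|w|<1$, every change of arc is a discontinuity as well. So the number of arcs is bounded in this case. From now on, $\sigma$ has at least two zeros, and (9) holds.

*Step 1: intervals with $|w|<1$.* Divide such an interval into maximal arcs. Then $S=0$ at every junction. Suppose that a singular arc is neither the first nor the last one. On it, $W$ is constant and $S$ vanishes at both ends, so $S=W=0$. On the next arc, $W$ is strictly monotone, so $S$ does not vanish again. That arc is therefore the last one.

Thus *all arcs except the first one and the last two are bang arcs*. In particular, a component of $\{\chi>0\}$ that is free of pulses has at most four arcs. Hence every interval free of pulses has a bounded number of arcs.

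*Step 2: lengths of pulses.* Let $P_1,\dots,P_\ell$ be the pulses whose endpoints are both interior to $I$. Let $\Gamma_j$ be the closed gap between $P_j$ and $P_{j+1}$. On $P_j=[a,a']$ we have

$$
S(a)=S(a')=0,\qquad -C\le\dot W\le-C^{-1}.
$$

So $W$ has exactly one zero $t^*$ in $P_j$, and $\int_a^{t^*}\alpha W=-\int_{t^*}^{a'}\alpha W$. These two quantities are comparable to $(t^*-a)^2$ and $(a'-t^*)^2$, respectively. Consequently,

$$
W(a)\ge C^{-1}|P_j|,\qquad W(a')\le-C^{-1}|P_j| .
$$

On a gap, $\dot W=\beta(\chi-v)\le C\chi^+$. It follows that

$$
|P_j|+|P_{j+1}|\le C\int_{\Gamma_j}\chi^+ . \tag{11}
$$

Let $J$ be a subinterval of the convex hull of $P_1\cup P_\ell$ that contains a whole gap. Every pulse meeting $J$ is adjacent to a gap contained in $J$. Therefore (11) gives $\max_J\chi>0$ and $\int_Jv\le C_0\int_J\chi^+$, with $C_0$ independent of $\delta$. We use Lemma 4.3 with this $C_0$.

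*Step 3: counting.* Call an index $j<\ell$ *bad* if $\chi\le0$ somewhere on $P_j\cup\Gamma_j$. Suppose that there are $2k_0+1$ bad indices. Taking every second one, we obtain $k_0+1$ points with $\chi\le0$, with a whole gap between any two of them. By Step 2, they bound $k_0$ consecutive adjacent excursions, which is impossible.

So there are at most $2k_0$ bad indices. The sets $P_j\cup\Gamma_j$ for the other indices $j<\ell$ form at most $2k_0+1$ intervals with $|w|<1$. Remove the first arc and the last two arcs from each of these intervals. By Step 1, what remains consists of alternating bang arcs with $\sigma=0$ at their endpoints. Only the letters $\pm$ have positive length there, so $\theta=0$. Hence this remainder is a run or has at most seven arcs.

The rest of $I$ consists of boundedly many pulses and boundedly many intervals free of pulses. □

### 4.5 Rounding a Corner

Runs can occur in local minimizers when only bang arcs are offered. The next result shows that a single letter $s$ of length zero rules this out.

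**Proposition 4.2** *If a letter $s$ of the parameter $z$ sits at a corner of a run of $\pi(z)$, then $z$ is open.*

*Proof* Let $[a,a']$ be the run, with corners $\tau_1<\dots<\tau_m$. We assume $w\le\frac12$, work in a chart with $f_2=e_1$, and choose the sign of $\lambda$ so that $R:=-B(a)\ge\gamma$. By (9), the zeros of $\sigma$ are simple, and $\sigma$ has the sign of $u$ in the interior of each arc.

Let the letter $s$ sit at $\tau_i$. Denote the control values before and after $\tau_i$ by $u_-$ and $u_+$. Define $\mu\in(0,1)$ by

$$
w(\tau_i,x(\tau_i))=\mu u_-+(1-\mu)u_+ .
$$

We vary the corners, moving coinciding switching times together. In addition, we give this letter $s$ the interval $[\tau_i-\mu\epsilon,\tau_i+(1-\mu)\epsilon]$, where $\epsilon\ge0$. Let $E(\tau,\epsilon)$ be the resulting displacement of $x(a')$. The map $E$ is smooth because $|w|<1$.

Let $\Psi$ be the transition matrix of the linearized equation. At the reference point, $\partial E/\partial\tau_j$ is a nonzero multiple of $\Psi(a',\tau_j)f_2$. It lies in the plane $\ker\lambda(a')$, since $\sigma(\tau_j)=0$. Furthermore,

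$$
\frac{d}{dt}\bigl(\Psi(a',t)f_2\bigr)=\Psi(a',t)b_1=b_1(a)+O(\delta).
$$

So $\partial E/\partial\tau_1$ and $\partial E/\partial\tau_2$ span this plane.

Let $\Pi$ be a linear projection onto the plane. By the implicit function theorem, the equation $\Pi E=y$ can be solved for $(\tau_1,\tau_2)$ in terms of $y$ and the remaining variables. Suppose that, for $y=0$, the function $\lambda(a')E$ takes both signs arbitrarily close to the reference point. Then continuity and the intermediate value theorem show that $E$ maps every neighborhood of that point in $\{\epsilon\ge0\}$ onto a neighborhood of zero. By Remark 3.1, $z$ is then open.

To obtain the two signs, it suffices to find two smooth curves, parametrized by $r\ge0$ and starting at the reference point, along which $E=O(r^2)$ and

$$
\lambda(a')E\le-\kappa r^2\qquad\text{and}\qquad\lambda(a')E\ge\kappa r^2,
$$

respectively, for some $\kappa>0$ and small $r$. Indeed, a correction of $\tau_1,\tau_2$ of size $O(r^2)$ restores $\Pi E=0$. It changes $\lambda(a')E$ only by $O(r^3)$.

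*Negative sign.* Take $\epsilon=r$ and keep the corners fixed. By the choice of $\mu$, we have $Y=O(r)$ on the new arc and $Y=O(r^2)$ after it. Thus $E=O(r^2)$ by (5), and $\int Y^2=O(r^3)$. On the new arc, $\tilde u-u$ is bounded away from zero and has the sign of $-\sigma$. Since the zero of $\sigma$ is simple, (6) gives $\lambda(a')E\le-\kappa r^2$.

*Positive sign.* Keep $\epsilon=0$. The run contains three arcs $A_1,A_2,A_3$ with $u=-1$ whose endpoints are all corners. Translate $A_j$ by $r\eta_j$. The first derivatives of $E$ with respect to the corners lie in a plane. So we can choose $\eta\ne0$ such that $E=O(r^2)$.

Let $d_j$ be the sum of the values of $|\dot\sigma|$ at the two endpoints of $A_j$. Then

$$
\int\sigma(\tilde u-u)=-r^2\sum_j\eta_j^2d_j+o(r^2),\qquad
\int Y^2=4r^2\sum_j\eta_j^2|A_j|+o(r^2).
$$

By (2), the estimates $\sigma,\psi=O(\delta)$, and $w\le\frac12$,

$$
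d_j=\int_{A_j}\dot\psi\le\bigl(\tfrac32R+C\delta\bigr)|A_j| .
$$

Now (6) gives

$$
\lambda(a')E\ge r^2\bigl(\tfrac12R-C\delta\bigr)\sum_j\eta_j^2|A_j|+o(r^2).
$$

The coefficient of $r^2$ is positive for small $\delta$. □

From now on, $\delta$ and $\nu$ are fixed.

**Corollary 4.2** *If $\omega$ is separated and $z$ is not open, then $\pi(z)$ has at most $\nu$ arcs.*

*Proof* A letter $s$ sits at every corner of every run. By Proposition 4.2 there are no runs, and Proposition 4.1 applies. □

**Corollary 4.3** *Let $\omega$ be $(\nu+1)(\nu+3)$-complete, and let $\mathcal T=\pi(z)$. If no parameter in the fiber of $\mathcal T$ is open, then $\mathcal T$ has at most $\nu$ arcs.*

*Proof* Take the division from Proposition 4.1 and suppose that it contains a run. We construct a parameter in the fiber for which a letter $s$ sits at a corner. This contradicts Proposition 4.2.

Suppose first that the interval of some letter $s$ meets the interior of a run. Since $|w|<1=|u|$ there, this interval is a single point $t$. If $t$ is not a corner, choose a corner $\tau$ that is an endpoint of the bang arc containing $t$. Replace all switching times between $t$ and $\tau$, inclusive, by $\tau$. The trajectory is unchanged, and the letter now sits at $\tau$.

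Otherwise, remove the interiors of the runs. At most $\nu+1$ closed intervals remain, possibly reduced to points. Each has at most $\nu$ arcs, and the interval of every letter $s$ lies in one of them. Select one letter $s$ in each block of $\omega$. One of the remaining intervals, say $[a,a']$, contains at least $\nu+3$ of the selected letters. Between the first and the last of these lie at least $\nu+1$ whole blocks.

The interval $[a,a']$ is adjacent to a run. Suppose that the run ends at $a$, and let $\tau$ be its last corner. Keep the old letters before $\tau$ and after $a'$. Generate the at most $\nu+1$ arcs on $[\tau,a']$ by one letter from each of the whole blocks, and give all unused letters length zero. The trajectory is unchanged, and the first of the selected letters $s$ now sits at $\tau$. The case of a run starting at $a'$ is symmetric. □

**Corollary 4.4** *Suppose that all trajectories starting at $(a,x_a)$ exist on $[a,a']$ and lie in $\mathcal K_1$. Then every state reachable at time $a'$ is reachable with at most $\nu+1$ arcs.*

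*Proof* By compactness and density, it suffices to consider a state $y$ reached by a piecewise constant control with values $\pm1$. This control is generated by a separated word $\omega$. Append a letter $+$ to $\omega$. Among the parameters of the new word that lead from $(a,x_a)$ to $(a',y)$, choose one for which the starting time $t^*$ of the last letter is minimal.

If $t^*=a$, we are done. If $t^*>a$, the parameter of $\omega$ on $[a,t^*]$ is not open. Otherwise we could reach the backward continuation of the last arc at a time earlier than $t^*$. Now apply Corollary 4.2. □

### 4.6 Main Result

**Theorem 4.1** *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal K\subset\mathcal O$ be compact. There are integers $\nu\le N$, depending only on $f_1,f_2$ and $\mathcal K$, with the following properties.*

*(a) Let $\omega$ be a separated word of any length. If $z$ is a local minimizer of (3) and $\pi(z)$ lies in $\mathcal K$, then $\pi(z)$ has at most $\nu$ arcs.*

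*(b) Let $\omega$ be $N$-complete. An admissible trajectory lying in $\mathcal K$ is a strong local minimizer of (1) if and only if its fiber is nonempty and consists of local minimizers of (3).*

*(c) Let $\omega$ be $N$-complete. Then $V\mapsto\pi(V)$ is a bijection from the valleys of (3) whose trajectories lie in $\mathcal K$ onto the valleys of (1) whose trajectories lie in $\mathcal K$. In particular, none of the former is spurious.*

*Proof* Local minimizers of (3) are not open, so (a) follows from Corollary 4.2.

Choose $\delta_1\in(0,\delta]$ such that trajectories starting within distance $\delta_1$ of $\mathcal K$ remain in $\mathcal K_1$ for time $2\delta_1$. Let $\bar t\ge0$ be an upper bound for $t$ on $\mathcal K$. Put

$$
m_0=\nu+\lceil\bar t/\delta_1\rceil,\qquad N=(\nu+1)\max(\nu+3,\,m_0).
$$

*Step 1: every strong local minimizer $\mathcal T$ lying in $\operatorname{int}\mathcal K_1$ has at most $\nu$ arcs.* Divide $[0,t_f]$ into cells of small length $h$. On each cell, use Corollary 4.4 to replace $\mathcal T$ by a trajectory with finitely many arcs and the same endpoints. The resulting trajectory $\mathcal T_h$ is admissible, has the same cost as $\mathcal T$, and tends to $\mathcal T$ as $h\to0$.

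Hence $\mathcal T_h$ is itself a strong local minimizer for small $h$. It is generated by a separated word, and its parameter is a local minimizer of the corresponding induced problem. By Corollary 4.2, $\mathcal T_h$ has at most $\nu$ arcs. Letting $h\to0$ proves the claim.

Since $\nu\le N$ and $\pi$ is continuous, this also proves the "only if" part of (b).

*Step 2: the "if" part of (b).* Let the fiber of $\mathcal T$ be nonempty and consist of local minimizers. By Lemma 3.1, $\mathcal T$ is a local minimizer on $\mathcal X_\omega$. By Corollary 4.3, it has at most $\nu$ arcs. Divide $[0,t_f]$ into at most $m_0$ cells of length at most $\delta_1$, each contained in one arc.

Let $\mathcal T_k\to\mathcal T$ in $\mathcal X$. Use the same cells for $\mathcal T_k$, with the last one ending at the final time of $\mathcal T_k$. For large $k$, Corollary 4.4 allows us to replace $\mathcal T_k$ on each cell by at most $\nu+1$ arcs with the same endpoints. This gives admissible trajectories $\mathcal T_k'$ in $\mathcal K_1$ with at most $N$ arcs. Hence

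$$
\mathcal T_k'\in\mathcal X_\omega,\qquad \mathcal J(\mathcal T_k')=\mathcal J(\mathcal T_k).
$$

Every limit point of $\mathcal T_k'$ agrees with $\mathcal T$ at the endpoints of all cells. By Corollary 4.1, it equals $\mathcal T$. So $\mathcal T_k'\to\mathcal T$, and $\mathcal J(\mathcal T_k)\ge\mathcal J(\mathcal T)$ for large $k$. Thus $\mathcal T$ is a strong local minimizer.

*Step 3: proof of (c).* Let $\mathcal L$ be a level set of $\mathcal J$ in $\mathcal X$. By Lemma 3.1, $\pi$ is a closed map with connected fibers. The components of the corresponding level set of $G$ are therefore exactly the preimages of the components of $\mathcal L\cap\mathcal X_\omega$.

A valley of (1) in $\mathcal L$ whose trajectories lie in $\mathcal K$ is contained in $\mathcal X_\omega$ by Step 1. So it is a component of $\mathcal L\cap\mathcal X_\omega$, and its preimage is a valley of (3).

Conversely, let $V$ be a valley of (3) at this level whose trajectories lie in $\mathcal K$. Then $\mathcal C=\pi(V)$ is a compact component of $\mathcal L\cap\mathcal X_\omega$. By (b), it consists of strong local minimizers. All points of $\mathcal L$ sufficiently close to $\mathcal C$ are strong local minimizers as well, and they lie in $\operatorname{int}\mathcal K_1$. By Step 1, $\mathcal C$ has a compact neighborhood $\mathcal U$ in $\mathcal L$ with $\mathcal U\subset\mathcal X_\omega$.

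In a compact metric space, a component has arbitrarily small neighborhoods that are both open and closed. Apply this to the component $\mathcal C$ of $\mathcal U$. We obtain an open and closed subset of $\mathcal L$ that contains $\mathcal C$ and is contained in $\mathcal U$. Hence $\mathcal C$ is a component of $\mathcal L$, and so it is a valley of (1). □

Part (a) is the precise sense in which redundant arcs disappear. However long the separated word is, its letters either get length zero or merely combine into at most $\nu$ arcs. Part (b) and Lemma 3.1 give the following consequence.

**Corollary 4.5** *Under the assumptions of Theorem 4.1, let $\omega$ be $N$-complete. Suppose that $z\in Z_\omega$ and that $\pi(z)$ lies in $\mathcal K$ but is not a strong local minimizer. Then $z$ can be joined, by a path along which the trajectory does not change, to a point that is not a local minimizer of (3).*

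## 5 Examples

### 5.1 Van der Pol Oscillator

The first problem in [3] is to minimize $x_3(4)$ subject to $x(0)=(0,1,0)$, $|u|\le1$ and

$$
\dot x_1=x_2,\qquad \dot x_2=-x_1+x_2(1-x_1^2)+u,\qquad \dot x_3=\tfrac12(x_1^2+x_2^2).
$$

Here

$$
f_2=(0,1,0)^T,\qquad b_1=-(1,\,1-x_1^2,\,x_2)^T,\qquad b_2=(0,0,-1)^T .
$$

The determinant in Assumption 3.1 equals $-1$ everywhere, and Assumption 3.2 holds. The feedback is $w=2x_1-x_2(1-x_1^2)$. It equals $-1$ at the initial point, so saturation cannot be ignored.

Since $\dot x_1x_1+\dot x_2x_2\le x_2^2+|x_2|$, all admissible trajectories lie in one compact set. Theorem 4.1 therefore describes *all* valleys of the induced problem for every sufficiently complete word.

### 5.2 Goddard Problem

The second problem in [3], see also Maurer [20], is to maximize $h(t_f)$ for given initial data and given $m(t_f)$, with free $t_f$, subject to

$$
\dot h=v,\qquad \dot v=\frac{cu-D(v,h)}{m}-g_0(h),\qquad \dot m=-u,\qquad 0\le u\le u^{\max}.
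$$

Assumption 3.2 holds because $h(t_f)$ is unconstrained. Assumption 3.1 is invariant under coordinate changes. It is also unchanged if $f_2$ is multiplied by a nonvanishing function, or if a multiple of $f_2$ is added to $f_1$.

In the coordinates $(h,p,v)$ with $p=v+c\ln m$, the control field is a multiple of $\partial_v$, and

$$
\dot h=v,\qquad \dot p=-D(v,h)e^{(v-p)/c}-g_0(h).
$$

The determinant condition is thus equivalent to $\partial_v^2(De^{v/c})\ne0$, that is,

$$
D+2cD_v+c^2D_{vv}\ne0 .
$$

For the usual drag $D=\alpha v^2e^{-\beta h}$ with $\alpha>0$, this holds whenever $v>-c/2$. After rescaling the control, Theorem 4.1 applies on every compact subset of $\{m>0,\ v>-c/2\}$ on which the gravity $g_0$ is analytic.

### 5.3 Counterexamples

**Example 5.1** (Valleys cannot be replaced by single local minimizers) Minimize $x_3(4)-x_2(4)$ subject to

$$
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=\tfrac12x_2^2,\qquad x(0)=(0,-2,0).
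$$

Both assumptions hold, $w=0$, and the cost is convex in $u$. The control $u\equiv1$ has the switching function $\sigma(t)=1-\frac12(t-2)^2$. It violates the minimum principle near $t=2$.

Take any word containing $+$, and give one letter $+$ the whole interval $[0,4]$. The controls $\tilde u$ of nearby parameters differ from $1$ only near $t=0$ and $t=4$, where $\sigma<0$. By convexity,

$$
\mathcal J(\tilde u)-\mathcal J(1)\ge\int_0^4\sigma(\tilde u-1)\,dt\ge0 .
$$

So this parameter is a local minimizer of (3), whatever the length of the word.

The remaining examples use a simple observation. Suppose that (1) has exactly one strong local minimizer, that $\omega$ does not generate it, and that $Z_\omega$ is nonempty and compact. Then every component of the set of global minimizers of (3) is a spurious valley.

**Example 5.2** (The letter $s$ is needed) In Example 5.1, take $x(0)=0$ and the cost $x_3(4)$. By strict convexity, $u\equiv0$ is the only strong local minimizer. Every word in the letters $\pm$ therefore has a spurious valley.

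**Example 5.3** (The determinant condition is needed) Fuller's problem has the dynamics $\dot x_1=x_2$, $\dot x_2=u$, $\dot x_3=x_1^2$, so that $b_2=0$. Its singular control is $u^s=0$. Fix a nonzero initial value of $(x_1,x_2)$ and a large final time, require $x_1(t_f)=x_2(t_f)=0$, and minimize $x_3(t_f)$. The problem is strictly convex, and its solution switches infinitely often [21]. Every word with $Z_\omega\ne\emptyset$ has a spurious valley.

Finally, for $n\ge4$ the hypothesis of the next proposition is the generic situation.

**Proposition 5.1** *Suppose that $f_2,b_1,b_2,[F,b_1]$ are linearly independent at $(0,x_0)$. Let $u^1,\dots,u^k$ be any locally Lipschitz feedbacks with values in $[-1,1]$. Then there is a problem (1) with initial state $x_0$, fixed final time and free final state, satisfying Assumption 3.2, for which every word in these feedbacks has a spurious valley.*

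*Proof* Work in a chart with $f_2=e_1$. Choose $u_0\in(-1,1)$ different from all values $u^j(0,x_0)$. Choose $\lambda(0)$ with

$$
\sigma(0)=\psi(0)=0,\qquad B(0)=-1,\qquad \lambda(0)[F,b_1]=u_0 .
$$

Solve the state and adjoint equations with $u=-\lambda[F,b_1]/B$. On a short interval $[0,t_f]$, this gives a trajectory $(x,u)$ with $\sigma\equiv0$ and $|u|<1$. Its control is continuous with $u(0)=u_0$, so no word generates it.

Take the cost $g=\lambda(t_f)x_f$. Let $\tilde u\ne u$ be another control, let $Y(t)=\int_0^t(\tilde u-u)$, and let $x_r$ be the state for the control $u_r=u+r(\tilde u-u)$. The identity in the proof of Lemma 4.1 holds in any dimension. Differentiating it with respect to $r$ gives

$$
\frac{d}{dr}\mathcal J(u_r)=\int_0^{t_f}\lambda\bigl(f_{1x}(t,x_r)-f_{1x}(t,x)\bigr)\,\partial_rx_r\,dt .
$$

As in (5), both $(x_r-x)/r$ and $\partial_rx_r$ equal $Ye_1+O(\int_0^t|Y|)$. Therefore

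$$
\frac{d}{dr}\mathcal J(u_r)=r\,(1+O(t_f))\int_0^{t_f}Y^2dt>0\qquad(0<r\le1),
$$

provided that $t_f$ is small, uniformly in $\tilde u$. So $(x,u)$ is the only strong local minimizer, and the observation above applies. □

## 6 Conclusions

We have examined the use of redundant arcs in switching time optimization for analytic three-dimensional single-input systems satisfying Assumptions 3.1 and 3.2. In a compact region, one fixed word such as $(+\,s\,-\,s)^N$ serves for all costs and endpoint constraints allowed by these assumptions. Its local minimizers have boundedly many arcs, and its valleys are exactly those of the control problem. A local minimizer that is not strongly optimal can be left after rearranging letters without changing the trajectory.

The singular feedback is essential for this, since one singular arc of length zero is enough to destabilize a rapid sequence of bang arcs. The conclusion can fail without the determinant condition, and it generically fails in higher dimensions for finite families of feedbacks.

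The proof does not provide practical values of $\nu$ and $N$, and we make no claim about the convergence of a particular descent method. It remains open whether the correspondence extends to higher dimensions when the singular arcs carry their own adjoint parameters, as in [3, Sect. 3.4].
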